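# Input-to-state stable ellipsoidal tube model predictive control of uncertain linear systems with a worst-case cost

Claude

*Autonomous unpublished manuscript*

## Summary

Predictive controllers that minimize a worst-case quadratic cost under persistent disturbances usually guarantee only practical stability: the state bound keeps an offset even if no disturbance occurs. This paper removes the offset by modifying the ellipsoidal tube scheme of Parsi, Iannelli and Smith. The setting is a linear system with time-varying linear fractional uncertainty, ellipsoidally bounded disturbances and compact polytopic constraints. The only hypothesis is theirs, namely that the offline design is feasible.

The worst-case stage cost is evaluated on a tube that is split by superposition, with a matching terminal cost. The online problem remains a semidefinite program with the same feasible states and the same order of size. For every horizon, the closed loop is input-to-state stable with geometric decay. Its cost is at most an initial term plus an explicit constant times the summed norms of the disturbances that actually occur. This constant cannot be lowered in general.

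A second-order example shows that a modification is needed: under the original objective, the origin is unstable for every horizon $N\ge2$ and every terminal weight. For the original objective with a suitable terminal weight, an offset proportional to the disturbance bound is proved, and the example attains this order.

**Keywords:** robust model predictive control, worst-case cost, input-to-state stability, ellipsoidal tubes, linear fractional transformations

## 1 Introduction

Robust model predictive control (MPC) enforces constraints on a system whose model is inexact. Tube methods do so by planning a sequence of sets that contains all possible trajectories [2, 3, 4, 5]. Given such a tube, a natural objective is the largest stage cost on each of its sets. The controller then accounts for uncertainty in performance as well as in safety.

Parsi, Iannelli and Smith [1] developed a scheme of this type for systems with linear fractional uncertainty and additive disturbances. Its sets are translated and scaled ellipsoids, and the number of online variables is linear in the system order. Their main result [1, Theorem 1] gives recursive feasibility and input-to-state practical stability (ISpS). The offset in that result is the radius of the whole feasible set, so the estimate expresses only boundedness, and the authors ask for a tighter one. Their convergence result [1, Proposition 6] requires that the online optimization be stopped.

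An offset is the usual outcome for worst-case costs. Convergence is classical when there is no additive disturbance [6]. With one, the general theory gives ISpS [7, 8, 9], as do the recent analyses of Mannini and Rawlings [10] and of Steffen and Cannon [11, Corollary 6]. The closest recent scheme is the ellipsoidal tube MPC of Buerger and Cannon [12], which also covers nonlinear systems. Its state bound [12, Theorem 3] contains offsets determined by the sizes of the disturbance and parameter sets.

Several ways of obtaining stronger stability are known. One can switch to a local controller [8], use a stage cost that vanishes on a target set [13], or subtract a disturbance penalty as in $\mathcal H_\infty$ control [14]. One can also minimize a nominal cost or the size of the input corrections [2, 15, 16]. Each of these gives up minimizing the worst case of the given positive definite stage cost, at least near the origin.

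The present work keeps that stage cost and changes the tube on which it is evaluated, together with the terminal cost. Under the hypothesis of [1], it makes three contributions.

1. The new controller is input-to-state stable (ISS), with zero offset and geometric decay, on the entire feasible set of [1] and for every horizon (Theorem 1). It uses neither memory nor switching. The gain is of square-root type, and becomes linear if any positive multiple of the summed norms of the input corrections is added to the cost.
2. The familiar min-max estimate $V(x_{k+1})\le V(x_k)-\ell(x_k,u_k)+\bar\ell$ is improved by replacing $\bar\ell$ with $\bar\ell\|w_k\|$, where $\|w_k\|\le1$ is the realized disturbance. Here $\bar\ell$ is the smallest long-run stage cost that any tube of [1] with the same shape and gain can certify.
3. For the objective of [1] with a suitable terminal weight, the offset is at most proportional to the disturbance bound (Proposition 3). An example shows that no horizon $N\ge2$ and no terminal weight can improve this order (Proposition 4).

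To the author's knowledge, the first two statements are new for a worst-case positive definite quadratic stage cost with persistent disturbances. Several ingredients have precedents. Superposition of partial tubes underlies parameterized tube MPC [17], and a terminal cost built from a geometric tail of radii appears in [12]. Regularity of the value function of a convex problem is used to prove ISS for a nominal cost in [18].

### 1.1 Notation and background lemma

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. The closed ball with center $z$ and radius $\alpha$ is $\mathcal B(z,\alpha)$. The $l$-fold iterate of a map $\varphi$ is $\varphi^l$, and $T^\dagger$ is the pseudoinverse of $T$. The classes $\mathscr K$ and $\mathscr{KL}$ have their usual meaning.

The following lemma is a quantitative form of the multiplier bound known from trust-region problems [19].

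**Lemma 1.** Let $\sigma=\|M\|>0$, and let $\Pi$ be the orthogonal projector onto the eigenspace of $MM^\top$ for the eigenvalue $\sigma^2$. Then
$$R(y,\alpha):=\max_{\|e\|\le\alpha}\|y+Me\|^2-\sigma^2\alpha^2-2\sigma\alpha\|\Pi y\|$$
is nondecreasing in $\alpha\ge0$. Moreover, $\|y\|^2\le R(y,\alpha)\le C_0\|y\|^2$, where $C_0$ depends only on $M$.

*Proof.* Write $e=e_1+e_2$, with $e_1$ in the top eigenspace of $M^\top M$ and $e_2$ orthogonal to it. The matrix $M/\sigma$ maps that eigenspace isometrically onto the range of $\Pi$, and $\Pi Me_2=0$. Maximizing over $e_1$ gives
$$R=\max_{\|e_2\|\le\alpha}\Big\{\|\Pi y\|^2+\|(I-\Pi)y+Me_2\|^2-\sigma^2\|e_2\|^2-2\sigma\|\Pi y\|\big(\alpha-\sqrt{\alpha^2-\|e_2\|^2}\big)\Big\}.$$
As $\alpha$ grows, the domain grows and the last parenthesis does not increase. The choice $e_2=0$ gives the lower bound. Finally, $\|Me_2\|\le\sigma_2\|e_2\|$ for some $\sigma_2<\sigma$, which gives the upper bound with $C_0=\sigma^2/(\sigma^2-\sigma_2^2)$. ∎

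## 2 Problem formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k+B_p\Delta_k(C_qx_k+D_uu_k+D_ww_k)+B_ww_k. \tag{1}$$
The state is measured. The disturbance satisfies $\|w_k\|\le1$, and $\Delta_k$ varies arbitrarily in
$$\mathcal D=\{\operatorname{diag}\{\Delta^1,\dots,\Delta^\delta\}:\|\Delta^j\|\le1\}.$$
The weighted bounds in [1] take this form after rescaling the disturbance and each uncertainty block. Blocks that do not enter the dynamics are deleted, so every corresponding column block $B_p^j$ of $B_p$ is nonzero.

The constraint set and the stage cost are
$$\mathcal C=\{(x,u):Fx+Gu\le\mathbf 1\},\qquad \ell(x,u)=x^\top Q_xx+u^\top Q_uu, \tag{2}$$
with $\mathcal C$ compact and $Q_x,Q_u\succ0$. The aim is a receding horizon law, with horizon $N\ge1$, that minimizes worst-case values of $\ell$, satisfies the constraints, and drives the state to zero when the disturbance dies out.

## 3 MPC component design

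The inputs and constraints are parameterized as in [1]. This section recalls that construction, derives the properties needed to split a tube, and defines the cost.

### 3.1 Parameterization of control inputs and state tube

**Assumption 1.** The offline problem of [1, Section 3.4] has a feasible solution, with shape matrix $P$ and gain $K$.

State coordinates are chosen so that $P=I$, which turns the ellipsoids into balls. Predicted inputs are written $u_l=Kx_l+v_l$, which is equivalent to the parameterization in [1]. Set $A_K=A+BK$, $C_K=C_q+D_uK$ and $\lambda_Q=\lambda_{\min}(Q_x)$.

Let $\mathcal S$ be the set of tuples $(\alpha,\omega,r,d,\alpha_+)$, with $\alpha,\omega\ge0$, for which
$$\begin{bmatrix}\operatorname{diag}\{\tau_1I,T,\tau_3I,\tau_0\}&H^\top\\ H&\operatorname{diag}\{\alpha_+I,T\}\end{bmatrix}\succeq0,\qquad H=\begin{bmatrix}\alpha A_K&B_pT&\omega B_w&d\\ \alpha C_K&0&\omega D_w&r\end{bmatrix} \tag{3}$$
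holds for some $T=\operatorname{diag}\{\tau_{2,1}I,\dots,\tau_{2,\delta}I\}$ and some scalars with $\tau_0+\tau_1+\tau_3=\alpha_+$. For $\omega=1$, this is the linear matrix inequality (LMI) of [1, Proposition 1], up to a sign congruence. The positivity requirements in the online problem of [1] are read as non-strict, so that minima are attained.

Only two consequences of Assumption 1 are used, and both are constraints of the offline problem:

- **(A1)** The tuple $(1,1,0,0,1)$ satisfies (3) with some $\tau_1<1$.
- **(A2)** $(x,Kx)\in\mathcal C$ whenever $\|x\|\le1$.

A sequence $(z_l,\alpha_l)_{l=0}^N$ is an *$\omega$-tube* for $v=(v_0,\dots,v_{N-1})$ if
$$(\alpha_l,\ \omega,\ C_Kz_l+D_uv_l,\ A_Kz_l+Bv_l-z_{l+1},\ \alpha_{l+1})\in\mathcal S,\qquad 0\le l<N. \tag{4}$$
The triple $(v,z,\alpha)$ is *admissible at $x$* if $(z,\alpha)$ is a 1-tube for $v$ and
$$\|x-z_0\|\le\alpha_0,\qquad \|z_N\|+\alpha_N\le1,\qquad (x',Kx'+v_l)\in\mathcal C\quad\forall x'\in\mathcal B(z_l,\alpha_l),\ l<N. \tag{5}$$
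The states with an admissible triple form the feasible set $\mathbb X_N$ of [1]. The controller of [1] solves
$$\min_{(v,z,\alpha)\text{ admissible at }x}\ \sum_{l=0}^{N-1}L(z_l,v_l,\alpha_l)+\max_{x'\in\mathcal B(z_N,\alpha_N)}x'^\top P_Cx', \tag{6}$$
where $P_C\succ0$ and
$$L(z,v,\alpha):=\max_{x'\in\mathcal B(z,\alpha)}\ell(x',Kx'+v).$$

### 3.2 Properties of the tube inclusion

**Lemma 2.** The set $\mathcal S$ is a closed convex cone, and increasing $\alpha_+$ preserves membership. Let $(\alpha,\omega,r,d,\alpha_+)\in\mathcal S$, with multipliers $\tau_0,\tau_1,\tau_3$.

(i) For $\|e\|\le\alpha$, $\|w\|\le\omega$ and $\Delta\in\mathcal D$,
$$\|A_Ke+B_ww+d+B_p\Delta(C_Ke+D_ww+r)\|\le\alpha_+.$$

(ii) For all $t_0,t_1,t_3\ge0$,
$$\Big(t_1\alpha,\ t_3\omega,\ t_0r,\ t_0d,\ \sqrt{\alpha_+(t_0^2\tau_0+t_1^2\tau_1+t_3^2\tau_3)}\Big)\in\mathcal S.$$

(iii) If $\alpha'\ge0$ and $\|z\|+\alpha'\le\alpha$, then $(\alpha',\omega,r+C_Kz,d+A_Kz,\alpha_+)\in\mathcal S$.

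The proof is in Appendix A.1. Part (i) is the inclusion result of [1], extended to singular multipliers. It shows that an $\omega$-tube contains every predicted trajectory that starts in its first set and has $\|w_l\|\le\omega$.

Since $\mathcal C$ is compact, the admissible tuples $(x,v,z,\alpha)$ form a compact convex set. Hence $\mathbb X_N$ is compact and convex. By (A1) and (A2), it contains the unit ball.

### 3.3 Offline design and split tubes

Define
$$\rho=\min\{t:(1,0,0,0,t)\in\mathcal S\},\qquad \varphi(b)=\min\{t:(b,1,0,0,t)\in\mathcal S\}. \tag{7}$$

**Lemma 3.** Under Assumption 1, $\rho<1$. The function $\varphi$ is convex, nondecreasing and $\rho$-Lipschitz on $[0,\infty)$, and its unique fixed point $\bar a$ lies in $[0,1]$. If $(\alpha,1,r,d,\alpha_+)\in\mathcal S$ and $0\le b\le\alpha$, then $\alpha_+\ge\varphi(b)$ and
$$\Big(\sqrt{\alpha^2-b^2},\ 0,\ r,\ d,\ \sqrt{\alpha_+^2-\varphi(b)^2}\Big)\in\mathcal S. \tag{8}$$
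In particular,
$$\varphi(\alpha)^2-\varphi(b)^2\ge\rho^2(\alpha^2-b^2),\qquad 0\le b\le\alpha. \tag{9}$$

*Proof.* Apply Lemma 2(ii) to (A1). The choice $(t_0,t_1,t_3)=(0,1,0)$ gives $\rho\le\sqrt{\tau_1}<1$, and $(0,0,1)$ shows that $\varphi(0)$ is finite. Adding $(\alpha-b)(1,0,0,0,\rho)$ to $(b,1,0,0,\varphi(b))$ gives $\varphi(\alpha)\le\varphi(b)+\rho(\alpha-b)$. Convexity is inherited from $\mathcal S$.

Now write $b=t\alpha$ with $t\in[0,1]$. Apply Lemma 2(ii) to $(\alpha,1,r,d,\alpha_+)$, once with $(0,t,1)$ and once with $(1,\sqrt{1-t^2},0)$. The squares of the two resulting radii sum to $\alpha_+^2$, and the first radius is at least $\varphi(b)$. This proves $\alpha_+\ge\varphi(b)$ and (8).

Taking $r=0$, $d=0$ and $\alpha_+=\varphi(\alpha)$ gives monotonicity and, by the minimality of $\rho$, also (9). Finally, $\varphi$ is a contraction and $\varphi(1)\le1$. ∎

The numbers $\rho$ and $\bar a=\min\{a:(a,1,0,0,a)\in\mathcal S\}$ are each computed by one semidefinite program. For fixed $P$ and $K$, multiplying $(B_w,D_w)$ by a positive factor multiplies $\bar a$ by that factor and leaves $\rho$ unchanged. Lemma 3 also gives
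$$b+(1-\rho)(\bar a-b)\le\varphi(b)\le\bar a,\qquad 0\le b\le\bar a. \tag{10}$$
Thus $a_l:=\varphi^l(0)$ is nondecreasing and tends to $\bar a$. Every 1-tube satisfies $\alpha_l\ge a_l$.

For a fixed sequence $\Delta_k$, system (1) is linear. A predicted trajectory is therefore the sum of a part driven by $v$ and a part driven by $w$, and the two can be enclosed separately. A *split tube* for $v$ is a triple $(\xi,s,b)$ such that
$$(\xi,s)\text{ is a 0-tube for }v,\qquad 0\le b_0\le\bar a,\qquad b_{l+1}\ge\varphi(b_l)\quad(0\le l<N). \tag{11}$$

**Proposition 1.** If $(\xi,s,b)$ is a split tube for $v$, then $(\xi,s+b)$ is a 1-tube for $v$. Conversely, every 1-tube $(z,\alpha)$ for $v$ yields a split tube with $\xi=z$, $s_0+b_0=\alpha_0$ and $s_l+b_l\le\sqrt2\,\alpha_l$.

*Proof.* The first statement follows by adding elements of the cone $\mathcal S$. For the second, take $b_l=a_l$ and $s_l=\sqrt{\alpha_l^2-a_l^2}$, and apply (8). ∎

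Splitting thus enlarges the radii by a factor of at most $\sqrt2$, whatever the horizon and the dimension.

### 3.4 Cost function

Put $y(z,v)=(Q_x^{1/2}z,\ Q_u^{1/2}(Kz+v))$ and $Me=y(e,0)$, so that
$$L(z,v,\alpha)=\max_{\|e\|\le\alpha}\|y(z,v)+Me\|^2.$$
Take $\sigma$, $\Pi$ and $C_0$ from Lemma 1. Then $\sigma^2=\lambda_{\max}(Q_x+K^\top Q_uK)$ and $L\ge\|y\|^2+\sigma^2\alpha^2$. Define
$$\bar\ell=\sigma^2\bar a^2,\qquad \kappa_1=\frac{\sigma^2}{1-\rho},\qquad \kappa_2=\frac{\sigma^2}{1-\rho^2},\qquad \Psi(m)=\kappa_2m^2+2\kappa_1\bar am. \tag{12}$$
Along any infinite 1-tube, $\liminf_l L(z_l,v_l,\alpha_l)\ge\bar\ell$. The constant tube $(0,\bar a)$ with $v=0$ attains this value.

The proposed objective is
$$J=\sum_{l=0}^{N-1}\big(L(\xi_l,v_l,s_l+b_l)+\eta\|v_l\|\big)+\Psi(\|\xi_N\|+s_N)+\kappa_2b_N^2. \tag{13}$$
The weight $\eta\ge0$ is optional, and the main case is $\eta=0$. For the analysis, introduce
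$$\Lambda(\xi,v,s;b)=L(\xi,v,s+b)-\sigma^2b^2,\qquad \Phi(b)=\sigma^2\sum_{l=0}^{N-1}\varphi^l(b)^2+\kappa_2\varphi^N(b)^2.$$
The function $\Phi$ is convex and nondecreasing.

**Proposition 2.** Consider a single center $\xi$, correction $v$ and radius $s\ge0$. Set $h=\|\Pi y(\xi,v)\|+\sigma s$ and $m=\|\xi\|+s$. For $0\le b'\le b\le\bar a$,
$$\Lambda(\xi,v,s;b)-\Lambda(\xi,v,s;b')\ge2\sigma(b-b')h, \tag{14a}$$
$$0\le\Lambda(\xi,v,s;b)\le2\sigma bh+h^2+C_0\|y(\xi,v)\|^2, \tag{14b}$$
$$\Psi(m)-\Psi(\rho m)-\Lambda(\xi,0,s;b)\ge2\sigma^2(\bar a-b)m, \tag{14c}$$
$$\Phi(\varphi(b))\le\Phi(b)-\sigma^2b^2+\bar\ell, \tag{14d}$$
$$\Phi(\rho b)\le\Phi(b)-\sigma^2b^2. \tag{14e}$$

*Proof.* With $y=y(\xi,v)$,
$$\Lambda(\xi,v,s;b)=R(y,s+b)+\sigma^2s^2+2\sigma s\|\Pi y\|+2\sigma bh,$$
so Lemma 1 gives (14a) and (14b). Inequality (14c) follows from $L(\xi,0,s+b)\le\sigma^2(m+b)^2$ and $\Psi(m)-\Psi(\rho m)=\sigma^2(m^2+2\bar am)$.

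For (14d), let $t=\varphi^N(b)\le\bar a$. Then
$$\Phi(\varphi(b))-\Phi(b)=\sigma^2(t^2-b^2)+\kappa_2(\varphi(t)^2-t^2).$$
Inequality (9), applied to the pair $\bar a\ge t$, gives $\varphi(t)^2-t^2\le(1-\rho^2)(\bar a^2-t^2)$, and (14d) follows.

For (14e), iterating (9) gives
$$\Phi(b)-\Phi(\rho b)\ge(1-\rho^2)b^2\Big(\sigma^2\sum_{l<N}\rho^{2l}+\kappa_2\rho^{2N}\Big)=\sigma^2b^2.\qquad∎$$

**Remark 1.** The monotonicity behind (14a) uses the ellipsoidal shape. Let $y=(0,1)$, and let $e$ range over the rhombus with vertices $(\pm1,0)$ and $(0,\pm\frac12)$. Then $\max_e\|y+\alpha e\|^2-\alpha^2$ equals $4/3$ at $\alpha=2/3$, but only $1$ at $\alpha=2$.

## 4 Split ellipsoidal tube MPC

The online problem is
$$\begin{aligned}V(x)=\min_{v,z,\alpha,\xi,s,b}\ &J\\ \text{s.t. }\ &(v,z,\alpha)\text{ is admissible at }x,\\ &(\xi,s,b)\text{ is a split tube for }v,\qquad \|x-\xi_0\|\le s_0+b_0.\end{aligned} \tag{15}$$
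Both tubes contain all trajectories predicted under $v$. The first enforces the constraints and the second carries the cost.

The epigraph of $L$ is described by an LMI [1, Section 3.3], and $b_{l+1}\ge\varphi(b_l)$ is an instance of (3). Hence (15) is a semidefinite program. It has $3N$ inclusion LMIs instead of $N$, and $O(N(n_x+n_u+\delta))$ variables, where $n_x$ and $n_u$ are the state and input dimensions.

**Algorithm 1.**

*Offline:* obtain $P$ and $K$ as in [1], then compute $\rho$, $\bar a$ and the constants in (12).

*Online:* at each time $k$, solve (15) at $x_k$ and apply $u_k=Kx_k+v_0$ from any minimizer.

### 4.1 Recursive feasibility and stability

**Definition 1** ([9]). The closed loop is ISpS in a robustly invariant set $\mathbb X$ if there are $\beta\in\mathscr{KL}$, $\gamma\in\mathscr K$ and an offset $c\ge0$ such that
$$\|x_k\|\le\beta(\|x_0\|,k)+\gamma\big(\max_{j<k}\|w_j\|\big)+c \tag{16}$$
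for all $x_0\in\mathbb X$, all $k\ge1$ and all admissible uncertainty sequences. It is ISS if this holds with $c=0$.

Write $W(x)=V(x)-V(0)$ and $\Gamma=\max\{\kappa_2,\ \sup_{\mathbb X_N}W\}$.

**Theorem 1.** Let Assumption 1 hold, and let $N\ge1$ and $\eta\ge0$. Problem (15) has a minimizer exactly when $x\in\mathbb X_N$, and $\Gamma$ is finite. Under Algorithm 1, the following statements hold for all $x_0\in\mathbb X_N$, $\Delta_k\in\mathcal D$ and $\|w_k\|\le1$, with constants that do not depend on the trajectory.

(i) For all $k$, $x_k\in\mathbb X_N$ and $(x_k,u_k)\in\mathcal C$.

(ii) The function $W$ is nonnegative, satisfies $W(x)\le\Psi(\|x\|)$ on the unit ball, and
$$W(x_{k+1})\le W(x_k)-\ell(x_k,u_k)+\bar\ell\,\|w_k\|. \tag{17}$$
Consequently, for every $t\ge1$,
$$\sum_{k<t}\ell(x_k,u_k)\le W(x_0)+\bar\ell\sum_{k<t}\|w_k\|. \tag{18}$$

(iii) If $\eta=0$, there is $\mu\in(0,1)$ such that
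$$\lambda_Q\|x_k\|^2\le(1-\mu)^k\big(\Gamma\|x_0\|^2+2\kappa_1\bar a\|x_0\|\big)+2\bar\ell\sum_{j<k}(1-\mu)^{k-1-j}\|w_j\|.$$

(iv) If $\eta>0$, there are $C_1,C_2\ge0$ and $\lambda\in(0,1)$ such that
$$\|x_k\|\le C_1\lambda^k\|x_0\|+C_2\sum_{j<k}\lambda^{k-1-j}\|w_j\|.$$

In both cases the closed loop is ISS in $\mathbb X_N$, and $w_k\to0$ implies $x_k\to0$.

*Proof.*

**Step 1: the value function.** By Proposition 1, every admissible triple extends to a feasible point of (15). The cost of this extension is uniformly bounded, since the admissible tuples form a compact set. The constraints of (15) are closed. Its sublevel sets are bounded, by $L\ge\|y\|^2+\sigma^2\alpha^2$ and the form of the terminal cost. So minimizers exist and $\Gamma<\infty$. The problem is jointly convex in $x$ and the decision variables, so $V$ is convex.

The cost is strictly increasing in each $b_l$. A minimizer therefore has $b_l=\varphi^l(b_0)$. For any point with this property, set $v_N=0$, $m=\|\xi_N\|+s_N$ and $\Lambda_l(b)=\Lambda(\xi_l,v_l,s_l;b)$. Then
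$$J=\Phi(b_0)+\sum_{l<N}\big(\Lambda_l(b_l)+\eta\|v_l\|\big)+\Psi(m)\ \ge\ \Phi(0). \tag{19}$$

For $\|x\|\le1$, a feasible point is given by $v=0$, $z=\xi=0$, $\alpha_l=1$, $s_l=\rho^l\|x\|$ and $b_l=a_l$. Summing (14c) shows that it costs at most $\Phi(0)+\Psi(\|x\|)$. Hence $V(0)=\Phi(0)$, and $W(x)\le\Psi(\|x\|)$ on the unit ball.

Now fix $x\in\mathbb X_N$ and a minimizer, and let $u=Kx+v_0$. Put
$$L_0=L(\xi_0,v_0,s_0+b_0)=\Lambda_0(b_0)+\sigma^2b_0^2\ge\ell(x,u).$$
Since $\Phi(b_0)-\Phi(0)\ge\sigma^2b_0^2$, we obtain
$$\lambda_Q\|x\|^2\le L_0\le W(x)\le\Gamma\|x\|^2+2\kappa_1\bar a\|x\|. \tag{20}$$

**Step 2: candidate solutions.** Fix $\Delta\in\mathcal D$, and let $f(w)$ be the successor of $x$ under $u$, $\Delta$ and $w$. The map $f$ is affine.

Let $v'=(v_1,\dots,v_{N-1},0)$. Shift $(z,\alpha)$ by one step and append $(0,1)$. The last transition is valid by (A1) and Lemma 2(iii), and the last stage constraint holds by (A2). By Lemma 2(i), this triple is admissible at $f(w)$ for all $\|w\|\le1$. This proves (i).

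Likewise, shift $(\xi,s)$ and append $(0,\rho m)$. Lemma 2(iii), applied to $(m,0,0,0,\rho m)$, shows that the result is a 0-tube for $v'$.

Write $x=x'+x''$ with $\|x'-\xi_0\|\le s_0$ and $\|x''\|\le b_0$. By linearity, $f(w)$ is the sum of two vectors:

- the successor of $x'$ with correction $v_0$ and no disturbance, which lies in $\mathcal B(\xi_1,s_1)$;
- the successor of $x''$ with no correction and disturbance $w$, whose norm is at most $b_1$, and at most $\rho b_0$ if $w=0$.

The radii $b'_l=\varphi^l(b'_0)$ therefore complete a feasible point in two cases: at every $f(w)$ with $b'_0=b_1$, and at $f(0)$ with $b'_0=\rho b_0$. In both cases $b'_{l-1}\le b_l\le\bar a$, by (10).

Let $J'$ be the cost of either candidate. Set $h_l=\|\Pi y(\xi_l,v_l)\|+\sigma s_l$ for $1\le l<N$, and $h_N=\sigma m$. Equation (19), together with (14a) and (14c), gives
$$V(x)-J'\ge\Lambda_0(b_0)+\eta\|v_0\|+\Phi(b_0)-\Phi(b'_0)+2\sigma\sum_{l=1}^N(b_l-b'_{l-1})h_l. \tag{21}$$
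The last sum is nonnegative. Using (14d) for the first candidate and (14e) for the second,
$$W(f(w))\le W(x)-L_0-\eta\|v_0\|+\bar\ell\qquad(\|w\|\le1), \tag{22a}$$
$$W(f(0))\le W(x)-L_0-\eta\|v_0\|. \tag{22b}$$

**Step 3: interpolation.** For $w\ne0$,
$$f(w)=(1-\|w\|)f(0)+\|w\|\,f(w/\|w\|). \tag{23}$$
Convexity of $W$ and (22) give
$$W(f(w))\le W(x)-\ell(x,u)-\eta\|v_0\|+\bar\ell\|w\|. \tag{24}$$
This proves (ii).

**Step 4: the case $\eta=0$.** Lemma 4 in Appendix A.2 provides $\mu>0$ such that $W(f(0))\le(1-\mu)W(x)$, uniformly in $x$, the minimizer and $\Delta$. Reduce $\mu$ so that $\mu\le1-\rho$ and $\mu\le\lambda_Q/(\Gamma+\kappa_1)$.

By (20), $W(x)\le(\Gamma+\kappa_1)\|x\|^2+\kappa_1\bar a^2$, and hence $\mu W(x)\le L_0+\bar\ell$. Inequality (22a) then gives $W(f(w))\le(1-\mu)W(x)+2\bar\ell$. Interpolating with (23) yields
$$W(f(w))\le(1-\mu)W(x)+2\bar\ell\|w\|.$$
Iteration and (20) prove (iii).

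**Step 5: the case $\eta>0$.** Take $g>0$ with $g\ge\|B\|+\|B_p\|\|D_u\|$. Linearity and Lemma 2(i) give
$$\|f(w)\|\le\rho\|x\|+g\|v_0\|+a_1\|w\|.$$
Let $U(x)=\|x\|+(g/\eta)W(x)$. By (20) and the boundedness of $\mathbb X_N$, we have $\|x\|\le U(x)\le C_1\|x\|$ for some $C_1>1$. By (24),
$$U(f(w))\le U(x)-(1-\rho)\|x\|+C_2\|w\|,\qquad C_2=a_1+g\bar\ell/\eta.$$
This proves (iv) with $\lambda=1-(1-\rho)/C_1$. ∎

The first candidate is the usual shift, and alone it gives only practical stability. The offset disappears because of the second candidate, which advances the disturbance-free tube without advancing the radii $b_l$.

**Remark 2.** The proof of [1, Theorem 1] appends a set of radius $\alpha_N$. By (10), this is infeasible if $\alpha_N<\bar a$. Step 2 appends the unit ball instead, as in the proof of [1, Proposition 4]. The feasibility statement of [1] is unaffected.

### 4.2 A bound for the original objective

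For the original problem (6), the standard ISpS argument [7, 8] gives a quantitative offset once the terminal weight is matched to the tube shape. The proof is in Appendix A.3.

**Proposition 3.** Let Assumption 1 hold, and use (6) with $P_C=\kappa P$, where $\kappa\ge\kappa_1$. Put $\Gamma_0=N\max_{\mathcal C}\ell+2\kappa$. Then, for $x_0\in\mathbb X_N$ and all admissible uncertainty sequences,
$$\lambda_Q\|x_k\|^2\le(1-\lambda_Q/\Gamma_0)^k\,\Gamma_0\|x_0\|^2+(1+\Gamma_0/\lambda_Q)\,\kappa\bar a^2.$$
For fixed $P$, $K$ and $\kappa$, the resulting offset is proportional to the scale of $(B_w,D_w)$.

## 5 Analytical example

This section shows that the offset in Proposition 3 cannot be removed, and that the constant in (18) is sharp. For $0<\varepsilon\le\frac14$, consider
$$x_{k+1}=\begin{bmatrix}2&0\\0&\frac12\end{bmatrix}x_k+\begin{bmatrix}1+\Delta_k/8\\0\end{bmatrix}u_k+\varepsilon w_k,\qquad|\Delta_k|\le1. \tag{25}$$
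Here $B_p=(\frac18,0)^\top$, $C_q=0$, $D_u=1$ and $D_w=0$. The constraints are $\|x\|_\infty\le1$ and $|u|\le2$. Take $P=I$, $K=(-2,0)$, $Q_x=\operatorname{diag}\{1,10\}$ and $Q_u=1$, so that $\sigma^2=10$.

Let $g=\sqrt{\alpha^2/4+r^2/48}$. For $g>0$, the tuple $(\alpha,0,r,0,g)$ satisfies (3) with
$$T=64g,\qquad\tau_1=\frac{\alpha^2}{4g},\qquad\tau_0=\frac{r^2}{48g},\qquad\tau_3=0.$$
Indeed, after a Schur complement, the condition reduces to $(X+Y)^2\le4X^2+\frac43Y^2$. Adding $(0,1,0,0,\varepsilon)\in\mathcal S$ gives
$$\big(\alpha,\ 1,\ r,\ 0,\ \varepsilon+\sqrt{\alpha^2/4+r^2/48}\big)\in\mathcal S. \tag{26}$$
Lemma 2(i), applied along the second coordinate, gives matching lower bounds when $r=0$. Therefore
$$\rho=\tfrac12,\qquad\varphi(b)=\tfrac12b+\varepsilon,\qquad\bar a=2\varepsilon.$$
Assumption 1 holds with $\tau_1=\frac12$, $T=32$ and $\tau_3=\varepsilon$. The design is even optimal for the offline problem of [1], since the unit disc is the largest ellipse in the state constraint set.

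**Proposition 4.** Control (25) by (6), with any $N\ge2$ and any $P_C\succ0$. If $x_k=(\theta,0)$ with $|\theta|\le\varepsilon/32$, and $w_k=0$, then $x_{k+1}=(\theta_+,0)$ with
$$|\theta_+|\ge\tfrac{23}{16}|\theta|$$
for every $\Delta_k$. Hence the origin is unstable, and every estimate (16) has $c\ge\bar a/64$.

*Proof.* Consider a reference plan that postpones all action by one step. It has $(z_0,\alpha_0)=(x_k,0)$ and $v_0=2\theta$, so its first input is zero. It continues with $z_1=(2\theta,0)$, $\alpha_1=\varepsilon$, $v_l=0$ for $l\ge1$, and
$$z_l=0,\qquad\alpha_l=a_l+2^{2-l}\frac{\theta^2}{3\varepsilon}\qquad(l\ge2).$$
This is a 1-tube by (26), where $r=-4\theta$ in the transition from $l=1$ and $r=0$ otherwise. All its sets lie in the unit disc, and it is admissible. Its cost at stage 0 is $\theta^2$, and its cost at stage 1 is
$$\max_{\|e\|\le\varepsilon}\big(5(2\theta+e_1)^2+10e_2^2\big)\le10\varepsilon^2+40\theta^2.$$

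Now take any admissible plan, with first input $u$. Its set at stage 1 contains both points $(2\theta+u\pm(\varepsilon+|u|/8),0)$. Since $\alpha_{l+1}\ge\varphi(\alpha_l)$, it follows that
$$\alpha_l\ge a_l+2^{2-l}|u|/16\qquad(l\ge1).$$

Suppose $|u|>16\theta^2/\varepsilon$. Stage 0 costs at least $\theta^2$, and stage 1 costs at least $10(\varepsilon+|u|/8)^2>10\varepsilon^2+40\theta^2$. All later radii are at least those of the reference plan. For a given radius, the stage and terminal costs are convex and even in the center and correction, so they are smallest when these vanish. The plan is therefore not optimal.

Every optimal input thus satisfies $|u|\le16\theta^2/\varepsilon\le|\theta|/2$, and $|\theta_+|\ge(2-\frac9{16})|\theta|$. Undisturbed trajectories with arbitrarily small $\theta\ne0$ leave the ball of radius $\varepsilon/32$. Letting $\theta\to0$ in (16) gives the bound on $c$. ∎

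By Theorem 1, Algorithm 1 makes the same plant ISS, with the same stage cost and the same feasible set.

The example also shows that (18) is sharp. For $w_k=(0,1)$, the second state tends to $2\varepsilon$ under every controller, so $\liminf_k\ell(x_k,u_k)\ge40\varepsilon^2=\bar\ell$. No controller for this plant satisfies (18) with a smaller constant and a finite initial term.

**Remark 3.** Proposition 3 needs its restriction on $P_C$. Take $N=1$ and $Q_x=\operatorname{diag}\{1,8192\}$ in the example. The trace-minimizing weight of [1, Proposition 5] is then $\operatorname{diag}\{p_1,p_2\}$, with $p_1=16/3$ and $p_2=2048p_1$. To see this, test the Lyapunov inequality on the coordinate vectors to get these values as lower bounds. The multiplier $1/12$ attains them, and equality at the second coordinate vector forces the off-diagonal entry to vanish.

At $(\theta,0)$ with $|\theta|\le\frac38$, the input zero has an admissible plan of cost at most $\theta^2+8p_1\theta^2+p_2\varepsilon^2$. A plan with input $u$ costs at least $\theta^2+p_2(\varepsilon+|u|/8)^2$. Again $|u|\le|\theta|/2$ at the optimum, so $c\ge\frac38$ however small $\varepsilon$ is.

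## 6 Conclusion and outlook

Whenever the offline design of [1] is feasible, a worst-case quadratic stage cost is compatible with input-to-state stability on the full feasible set. It suffices to evaluate the cost on a split ellipsoidal tube, with the terminal cost in (13). The resulting performance bound charges only for disturbances that occur. The original objective can destabilize the origin, so it admits no such guarantee in general.

Two questions remain. The constants in (17) do not depend on the horizon, but the rate $\mu$ is not explicit and may depend on it. A linear gain has also been proved only for $\eta>0$, and the case $\eta=0$ is left open.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

The matrix in (3) is jointly linear in the tuple and the multipliers, so $\mathcal S$ is a convex cone. Increasing $\alpha_+$ and $\tau_0$ by the same amount preserves (3). Principal submatrices of (3) give $0\le\tau_0,\tau_1,\tau_3\le\alpha_+$ and $0\le\tau_{2,j}\|B_p^j\|^2\le\alpha_+$. The multipliers are thus bounded along any convergent sequence of tuples, so $\mathcal S$ is closed.

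(i) Let $q=C_Ke+D_ww+r$ and $p=\Delta q$, and let $e_+$ be the vector to be bounded. Write $e=\alpha\hat e$ and $w=\omega\hat w$ with $\|\hat e\|,\|\hat w\|\le1$. If $\tau_{2,j}=0$, the corresponding rows of $H$ vanish, so the $j$th blocks of $q$ and $p$ are zero. Hence $\zeta=(\hat e,T^\dagger p,\hat w,1)$ satisfies $H\zeta=(e_+,q)$.

Choose a unit vector $n$ with $n^\top e_+=\|e_+\|$. Evaluating (3) at $(\zeta,-n,-T^\dagger q)$ gives
$$0\le2\alpha_+-2\|e_+\|+p^\top T^\dagger p-q^\top T^\dagger q\le2\alpha_+-2\|e_+\|.$$

(ii) For $\nu>0$, apply to (3) the congruence
$$\operatorname{diag}\{t_1\nu^{-1/2}I,\ \nu^{1/2}I,\ t_3\nu^{-1/2}I,\ t_0\nu^{-1/2},\ \nu^{1/2}I,\ \nu^{1/2}I\}.$$
The result is the matrix in (3) for $(t_1\alpha,t_3\omega,t_0r,t_0d,\nu\alpha_+)$, with multipliers $\nu T$ and $t_i^2\tau_i/\nu$. If $\sum_it_i^2\tau_i\le\nu^2\alpha_+$, increasing the new $\tau_0$ restores the required sum. Taking the infimum over such $\nu$ and using closedness proves the claim.

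(iii) The case $\alpha=0$ is trivial, so let $t=\alpha'/\alpha$. Denote by $e$ and $\theta$ the first and fourth block variables of the quadratic form (3), and substitute $e=te'+\theta z/\alpha$. This produces the matrix $H$ of the new tuple. Since $\|z\|/\alpha\le1-t$, convexity gives
$$\|e\|^2\le t\|e'\|^2+(1-t)\theta^2.$$
So (3) holds with $\tau_1$ replaced by $t\tau_1$, and $\tau_0$ by $\tau_0+(1-t)\tau_1$. ∎

### A.2 Geometric decrease

**Lemma 4.** Let $\eta=0$. In Step 2 of the proof of Theorem 1, let $D=V(x)-J'$ for the candidate with $b'_0=\rho b_0$. There is $\mu>0$ such that $D\ge\mu W(x)$ for all $x\in\mathbb X_N$ and all minimizers. In particular, $W(f(0))\le(1-\mu)W(x)$.

*Proof.* Only Steps 1 and 2 are used. The letter $C$ denotes constants independent of $x$ and the minimizer. By (19), (21) and (14e),
$$\lambda_Q\|x\|^2\le L_0\le D\le W(x)\le\Gamma.$$

*Reductions.* If $\bar a=0$, then $W(x)\le\Gamma\|x\|^2$ by (20). The same bound holds if $\rho=0$, because the feasible point in Step 1 then costs $\Phi(0)+\sigma^2\|x\|^2$. In both cases the claim follows, so assume $\bar a>0$ and $\rho>0$.

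On any set where $W$ is bounded away from zero, (20) bounds $\|x\|$, and hence $D$, away from zero. It therefore suffices to treat small $W(x)$. Since $\sigma^2(s_0+b_0)^2\le L_0\le W(x)$, we may assume $b_0^2\le\bar a^2/2$.

*Quantities controlled by $D$.* Iterating (9) gives $\bar a^2-b_l^2\ge\rho^{2l}\bar a^2/2$, and in the same way $a_N<\bar a\le1$. By (10),
$$b_l-b'_{l-1}\ge b_l-b_{l-1}\ge(1-\rho)\rho^{2N}\bar a/4>0,\qquad1\le l\le N.$$
Convexity gives $\Phi(b_0)-\Phi(\rho b_0)\ge(1-\rho)(\Phi(b_0)-\Phi(0))$. With $\chi=\sum_{l=1}^Nh_l$, inequality (21) now yields
$$L_0+\Phi(b_0)-\Phi(0)+\chi\le CD. \tag{27}$$

*A comparison plan.* Let $r_l$ and $d_l$ be the third and fourth entries in (4) for the 0-tube $(\xi,s)$. Lemma 2(i) gives $\|d_l+B_p\Delta r_l\|\le s_{l+1}$ for all $\Delta\in\mathcal D$. Taking $\Delta=0$, and then $\pm\Delta$ supported on one block, shows that
$$\|d_l\|\le s_{l+1},\qquad\|B_p^j\|\,\|r_l^j\|\le s_{l+1}.$$
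Write $y_l=y(\xi_l,v_l)$, and consider the linear map
$$\mathcal A:(\xi,v)\mapsto\big(y_0,\ (\Pi y_l)_{1\le l<N},\ \xi_N,\ (r_l,d_l)_{0\le l<N}\big).$$
The preceding bounds give $\|\mathcal A(\xi,v)\|\le C(\sqrt{L_0}+\chi)\le C\sqrt D$. Let $(\tilde\xi,\tilde v)$ be the vector of least norm with the same image. Its norm is at most $C\sqrt D$.

The replacement preserves every $r_l$, $d_l$ and $h_l$. It also preserves $\xi_0$ and $v_0$, because $y$ is injective. Thus $(\tilde\xi,s,b)$ is a split tube for $\tilde v$ and satisfies the initial condition in (15). By Proposition 1, $(\tilde\xi,s+b)$ is a 1-tube for $\tilde v$.

*Admissibility and cost.* We have $b_l\le a_N+b_0$, while $\tilde\xi$, $\tilde v$, $s$ and $b_0$ are bounded by $C\sqrt{W(x)}$. For small $W(x)$, all sets of this tube therefore lie in the ball of radius $(1+a_N)/2<1$. By (A2), $(F+GK)x'\le\|x'\|\mathbf 1$ for every $x'$. Hence $(\tilde v,\tilde\xi,s+b)$ is admissible at $x$ once $W(x)$ is below a fixed threshold.

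The comparison plan is then feasible for (15). Using (19), (14b) and (27),
$$W(x)\le\Phi(b_0)-\Phi(0)+L_0+C\big(\chi+\chi^2+\|(\tilde\xi,\tilde v)\|^2\big)\le CD.\qquad∎$$

### A.3 Proof of Proposition 3

Let $W_0(x)$ be the value of (6) minus $\sigma^2\sum_{l<N}a_l^2+\kappa a_N^2$. Since $\alpha_l\ge a_l$ and $a_0=0$, we have $W_0(x)\ge\lambda_Q\|x\|^2$.

For $\|x\|\le1$, use $v=0$, $z=0$ and $\alpha_l=\varphi^l(\|x\|)\le a_l+\rho^l\|x\|$. Because $\sigma^2\le(1-\rho)\kappa$, this gives $W_0(x)\le\kappa(\|x\|^2+2\bar a\|x\|)$. For $\|x\|>1$, use $W_0(x)\le N\max_{\mathcal C}\ell+\kappa$. In both cases,
$$W_0(x)\le\Gamma_0\|x\|^2+\kappa\bar a^2.$$

Shift an optimal plan, and append the correction zero and the set $\mathcal B(0,\varphi(n))$, where $n=\|z_N\|+\alpha_N\le1$. The result is admissible at the successor state, by Lemma 2 and (A2).

If $n\le\bar a$, then $\varphi(n)\le\bar a$. Otherwise $\varphi(n)\le\rho n+(1-\rho)\bar a$. In either case $\varphi(n)^2\le\rho n^2+\bar a^2$. The cost added at the end of the horizon is therefore at most
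$$\sigma^2n^2+\kappa\varphi(n)^2-\kappa n^2\le\kappa\bar a^2.$$
Consequently,
$$W_0(x_{k+1})\le W_0(x_k)-\lambda_Q\|x_k\|^2+\kappa\bar a^2\le\Big(1-\frac{\lambda_Q}{\Gamma_0}\Big)W_0(x_k)+\Big(1+\frac{\lambda_Q}{\Gamma_0}\Big)\kappa\bar a^2.$$
The fixed point of this recursion is $(1+\Gamma_0/\lambda_Q)\kappa\bar a^2$, and $W_0(x_0)$ exceeds it by at most $\Gamma_0\|x_0\|^2$. Iteration proves the claim. ∎
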